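# Instance-Optimal CVaR-Regret for Stochastic Multi-Armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Tan and Weng (2022) evaluate a bandit algorithm by the conditional value-at-risk (CVaR) of its regret at level $1-\alpha$. Their bound for UCB has leading term $16\log T\sum_k1/\Delta_k$ and contains a term of order $\alpha^{-1/2}$. We determine the optimal value. Let $L=\log(T/\alpha)$ and let the $Z_k$ be independent standard normal variables. On every subgaussian instance, a version of MOSS has CVaR-regret at most the CVaR of $\sum_k(\sqrt{2L}+Z_k)^2/\Delta_k$, plus $O(\log L)$. On Gaussian instances with $K$ arms, we prove a matching lower bound, with the same additive error, for every policy with a polylogarithmic guarantee and every $\alpha\ge T^{-2/\sqrt K}$. The exponent $1/\sqrt K$ has the right order: beyond a constant multiple of it, no policy is optimal on all instances, although ours remains undominated to first order.

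**Keywords:** multi-armed bandit; conditional value-at-risk; lower bound

## 1. Introduction

The stochastic multi-armed bandit (MAB) has a precise theory when performance is measured in expectation. With unit-variance Gaussian rewards and gaps $\Delta_k$, the best expected regret of a consistent policy is $(2+o(1))\log T\sum_k1/\Delta_k$ (Lai and Robbins, 1985). This constant is compatible with the minimax rate (Ménard and Garivier, 2017), and second-order terms have also been studied (Honda and Takemura, 2015; Garivier et al., 2019).

A player who runs an algorithm once may care more about the average regret over the worst $\alpha$-fraction of runs. Tan and Weng (2022) call this the CVaR-regret. With $y=\log(1/\alpha)$ and the best exploration rate it allows, their Theorem 1 bounds the CVaR-regret of UCB by
$$\Big(16\log T+4\sqrt{8\pi(2y^2+2y+1)\log T}+8(y+1)\Big)\sum_k\frac1{\Delta_k}+\sqrt{\frac{32}\alpha}+\sum_k\Delta_k. \tag{1}$$
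Their Theorem 2 bounds that of MOSS by $O(\sqrt{KT/\alpha})+\sum_k\Delta_k$. These results leave open how much risk aversion must cost.

Other work describes parts of the regret distribution. Audibert et al. (2009) relate the amount of exploration to the regret tail, and Simchi-Levi et al. (2022) design policies with light worst-case tails. The closest results are those of Fan and Glynn. They prove a central limit theorem for the regret of UCB and Thompson sampling (Fan and Glynn, 2022). They also characterize the tail beyond $\log^{1+\gamma}T$, and show that a tail exponent $1+b$ costs a factor $1+b$ in expected regret (Fan and Glynn, 2024). Panda and Agrawal (2026) extend the tail analysis to nonparametric models. Fan and Glynn leave deviations on the scale $\log T$ for future work. CVaR depends on this scale, and its optimal value also requires a lower bound on the fluctuations of arbitrary policies.

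We replace (1) by one formula that covers both the central limit scale and the scale $\log T$, and we prove it optimal up to an additive $O(\log\log T)$. For fixed $\alpha$, the optimal CVaR-regret on a Gaussian instance is
$$2\log T\sum_k\frac1{\Delta_k}+\frac{\varphi(z_\alpha)}{\alpha}\sqrt{8\log T\sum_k\frac1{\Delta_k^2}}+O(\log\log T), \tag{2}$$
where $\varphi$ is the standard normal density and $z_\alpha$ its upper $\alpha$-quantile. For all $\alpha\ge T^{-2/\sqrt K}$, it is
$$\inf_{0<\delta<\Delta_{\min}}\Big\{\sum_k\frac{2\log(T/\alpha)}{\Delta_k-\delta}+\frac{2\log(1/\alpha)}{\delta}\Big\}+O(\sqrt{\log T}). \tag{3}$$
We show that a restriction on $\alpha$ of this order is necessary. The policy attaining these values also has worst-case CVaR-regret $O(\sqrt{KT\log(e/\alpha)})+\sum_k\Delta_k$. We do not treat non-stochastic bandits.

Section 2 introduces the model and our benchmark. Section 3 contains the theorems and their proofs. Section 4 compares the bounds numerically, and Section 5 concludes.

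## 2. Background and Problem Formulation

Fix $K\ge2$ arms, a horizon $T\ge\max\{K,3\}$, and $\alpha\in(0,1]$. Policies may be randomized and may depend on $T$ and $\alpha$. We write
$$y=\log(1/\alpha),\qquad L=\log(T/\alpha),$$
and $\overline\Phi(z)=\mathbb P\{Z>z\}$ for a standard normal $Z$.

### 2.1. Stochastic MAB

Each arm $k$ has its own i.i.d. sequence of rewards with mean $\mu_k$, and its $n$-th pull reveals the $n$-th entry. Let $\hat\mu_{k,n}$ be the average of the first $n$ entries, and let $S_k(n)=n(\hat\mu_{k,n}-\mu_k)$. We assume that the centered rewards are 1-subgaussian. An instance is *Gaussian* if all rewards are normal with variance one.

Let $*$ be an optimal arm and $\Delta_k=\mu_*-\mu_k$. Unless stated otherwise, sums and extrema over arms range over the suboptimal arms, of which we assume there is at least one. If arm $k$ is pulled $N_k$ times in total, the pseudo-regret is $\overline R_T=\sum_k\Delta_kN_k$.

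Ville's inequality says that a nonnegative supermartingale started at 1 ever reaches $x$ with probability at most $1/x$. Hence, for every real $\lambda$ and $x\ge0$,
$$E_k(\lambda):=\sup_{n\ge0}\{\lambda S_k(n)-n\lambda^2/2\}\quad\text{satisfies}\quad\mathbb P\{E_k(\lambda)>x\}\le e^{-x}. \tag{4}$$
We also use the non-uniform Berry–Esseen inequality (Nagaev, 1965). If $S(n)$ is a sum of $n$ i.i.d. copies of a centered $X$ with variance $\sigma^2>0$, then, for an absolute constant $C_0$,
$$\big|\mathbb P\{S(n)\ge x\sigma\sqrt n\}-\overline\Phi(x)\big|\le\frac{C_0\,\mathbb E|X|^3}{\sigma^3\sqrt n\,(1+|x|^3)}\qquad(x\in\mathbb R). \tag{5}$$

### 2.2. Risk Measures

The functional $\mathrm{CVaR}_{1-\alpha}(X)=\inf_t\{t+\mathbb E(X-t)^+/\alpha\}$ is monotone, subadditive, positively homogeneous and translation equivariant. It lies between $\mathbb EX$ and $\lambda^{-1}\log(\mathbb Ee^{\lambda X}/\alpha)$ for every $\lambda>0$. For $X\ge0$,
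$$\mathrm{CVaR}_{1-\alpha}(X)=\int_0^\infty\min\{1,\mathbb P\{X>r\}/\alpha\}\,dr. \tag{6}$$
In that case it is at most $\mathbb EX/\alpha$, and at least $r\min\{1,\mathbb P\{X\ge r\}/\alpha\}$ for every $r\ge0$.

We write $X\preceq Y$ if $\mathbb E(X-t)^+\le\mathbb E(Y-t)^+$ for all $t$. This order is preserved by independent sums, and CVaR is monotone with respect to it.

### 2.3. Problem Statement

We seek the smallest value of $\mathrm{CVaR}_{1-\alpha}(\overline R_T)$ on a given instance. To exclude policies that guess the best arm, we call a policy *$p$-regular* at $(T,\alpha)$, for $p\ge1$, if
$$\mathrm{CVaR}_{1-\alpha}(\overline R_T)\le L^p\sum_k\big(\Delta_k+1/\Delta_k\big)\quad\text{on every Gaussian instance.}$$
Garivier et al. (2019) use a similar uniform condition for second-order bounds in expectation.

Constants $c$, $C$ and those in $O(\cdot)$ may depend on the instance and on the fixed parameters of a statement. They never depend on $T$ or on the risk levels. In bounds containing such constants we may assume that $L$ is large, since bounded $L$ is absorbed into them.

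Our benchmark is
$$W_L=\sum_k\frac{\big((\sqrt{2L}+Z_k)^+\big)^2}{\Delta_k},$$
where $\mathbf Z=(Z_k)$ is a standard normal vector. Dropping the positive parts changes its CVaR by $O(e^{-L}/\alpha)=O(1/T)$.

For $0\le\delta<\Delta_{\min}$, put
$$D_k=\Delta_k-\delta,\qquad w_k=\delta/D_k.$$
For $\theta\ge0$, let $\delta(\theta)$ be the unique $\delta$ with $\sum_kw_k^2=\theta$. Define $\Gamma(\theta)=\sum_k2\Delta_k/D_k^2$, evaluated at $\delta(\theta)$. This function is continuous and increasing.

**Lemma 1**

*(a) For $\theta>0$,*
$$\Gamma(\theta)=\max_{\|x\|^2\le\theta}\sum_k\frac{2(1+x_k)^2}{\Delta_k}=\min_{0<\delta<\Delta_{\min}}\Big\{\sum_k\frac2{\Delta_k-\delta}+\frac{2\theta}\delta\Big\},$$
*and the minimum is attained at $\delta(\theta)$.*

*(b) For $\theta\ge0$, $\mathbb P\{W_L>L\Gamma(\theta)\}\ge\overline\Phi(\sqrt{2\theta L})$.*

*(c) For $e^{-L}\le\beta\le1$, $\mathrm{CVaR}_{1-\beta}(W_L)=L\,\Gamma(L^{-1}\log(1/\beta))+O(\sqrt L)$. Replacing $W_L$ by $W_{L'}$ with $|L'-L|=O(\log L)$ changes this CVaR by $O(\log L)$.*

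**Proof** By Cauchy–Schwarz, $(1+x_k)^2/\Delta_k\le1/D_k+x_k^2/\delta$, with equality at $x_k=w_k$. This proves (a), and also
$$W_L\le\sum_k2L/D_k+\|\mathbf Z\|^2/\delta. \tag{7}$$

For (b), $W_L$ is a convex function of $\mathbf Z$. At $z^*=\sqrt{2L}\,w$, it has value $L\Gamma(\theta)$ and gradient $2z^*/\delta(\theta)$. So it exceeds $L\Gamma(\theta)$ on an open half-space at distance $\sqrt{2\theta L}$ from the origin. The case $\theta=0$ follows by letting $\theta\downarrow0$.

For (c), let $s=\sqrt{2\log(1/\beta)}$. Gaussian concentration of the norm gives $\mathrm{CVaR}_{1-\beta}(\|\mathbf Z\|^2)\le(s+C)^2$. By (7) and (a), the CVaR of $W_L$ is at most $L\Gamma((s+C)^2/(2L))$. If $s>2$, then $\overline\Phi(s-2)\ge\varphi(s-1)\ge\beta$, so by (b) it is at least $L\Gamma((s-2)^2/(2L))$. It is always at least $\mathbb EW_L\ge L\Gamma(0)$. The first claim follows because, by (a), $u\mapsto\Gamma(u^2)$ is Lipschitz on bounded sets. The second follows from $|W_{L'}-W_L|\le C(1+\|\mathbf Z\|/\sqrt L)\log L$. ∎

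## 3. Main Results

We first bound the CVaR-regret of one index policy, then prove the matching lower bound, and finally examine very small $\alpha$.

### 3.1. Upper Bounds

Algorithm 1 uses an index of the kind introduced by Lai (1987) and Audibert and Bubeck (2009). The choice $H=T/(K\alpha)$ amounts to running MOSS as if the horizon were $T/\alpha$. Like Tan and Weng, we separate underestimation of the best arm from overestimation of the others.

> **Algorithm 1: MOSS with an inflated horizon**
>
> **Input:** $H>0$. Set $\ell(n)=\max\{1,\log(H/n)\}$.
>
> In the first $K$ rounds, try every arm.
>
> In each later round, pull an arm maximizing $\hat\mu_{k,n_k}+\sqrt{2\ell(n_k)/n_k}$ over all $K$ arms, where $n_k$ is the current number of pulls of arm $k$.

We begin with explicit bounds that hold for all $T$ and $\alpha$.

**Theorem 1** *On every 1-subgaussian instance, Algorithm 1 with $H=T/(K\alpha)$ satisfies*
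$$\mathrm{CVaR}_{1-\alpha}(\overline R_T)\le2\Big(\sqrt L+\sqrt{y+1}+\sqrt{5K}\Big)^2\sum_k\frac1{\Delta_k}+\sum_k\Delta_k, \tag{8}$$
$$\mathrm{CVaR}_{1-\alpha}(\overline R_T)\le(\sqrt{2K}+2)\sqrt{Ty}+7\sqrt{KT}+\sum_k\Delta_k. \tag{9}$$
*With $H=T/\alpha$, (8) holds with $5$ in place of $5K$.*

In particular, the policy is 2-regular for large $L$. With $H=T/\alpha$, the coefficient of $\sum_k1/\Delta_k$ is at most $8\log T+16y+28$, so the bound is below (1) for all $T\ge3$ and all $\alpha$.

**Proof** Let $U=\sup_{n\ge1}(\mu_*-\hat\mu_{*,n}-\sqrt{2\ell(n)/n})^+$. Comparing indices at the $(n+1)$-th pull of arm $k$ gives
$$n(\Delta_k-U)\le S_k(n)+\sqrt{2n\ell(n)}\le S_k(n)+\sqrt{2nL}\qquad(1\le n<N_k). \tag{10}$$

*Step I: bounding the underestimation.* We claim that, for every $\varepsilon>0$,
$$\mathbb P\{U>\varepsilon\}\le\frac5{2H\varepsilon^2}. \tag{11}$$
Following the mixture method of Robbins and Siegmund (1970), consider the supermartingale
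$$\mathcal M_n=\int_\varepsilon^\infty e^{-\lambda S_*(n)-n\lambda^2/2}\,\frac{\sqrt\varepsilon}{2\lambda^{3/2}}\,d\lambda,\qquad\mathcal M_0=1.$$
If $U>\varepsilon$, then $-S_*(n)\ge n\lambda_0$ for some $n$, where $\lambda_0=\varepsilon+\sqrt{2\ell(n)/n}$. Put $v=n\varepsilon\lambda_0$, so that $n\lambda_0^2/2\ge\ell(n)+v/2$. Restrict the integral to $[\varepsilon,\lambda_0]$ and use $\int_0^{\sqrt2}e^{-u^2/2}du\ge1$. This gives
$$\mathcal M_n\ge\frac{\sqrt\varepsilon\,e^{n\lambda_0^2/2}}{2\lambda_0^{3/2}\sqrt n}\ge\frac{H\varepsilon^2}2\,\frac{e^{v/2}}{v^{3/2}}\ge\frac{H\varepsilon^2}2\Big(\frac e3\Big)^{3/2}\ge\frac25H\varepsilon^2.$$
Ville's inequality proves (11). Integrating it gives $\mathbb E(U-\varepsilon)^+\le5/(2H\varepsilon)$.

*Step II: bounding the overestimation.* Split $\Delta_k=a+\lambda+2\varepsilon$ into positive parts. In (10) with $n=N_k-1$, substitute $\sqrt{2nL}\le na/2+L/a$ and $S_k(n)\le n\lambda/2+E_k(\lambda)/\lambda$. We obtain
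$$(N_k-1)\Delta_k\le2L/a+2E_k(\lambda)/\lambda+2T(U-\varepsilon)^+,$$
which also holds when $N_k=1$. By (4) and Step I, the right side has CVaR at most
$$\frac{2L}a+\frac{2(y+1)}\lambda+\frac{5T}{H\alpha\varepsilon}.$$
Optimizing the split and summing over $k$ proves both versions of (8).

*Step III: summing in the worst case.* Put $n_k=N_k-1$. For any $\lambda>0$, (10) and Cauchy–Schwarz give
$$\sum_kn_k\Delta_k\le TU+\Big(\frac{\lambda T}2+\frac1\lambda\sum_kE_k(\lambda)\Big)+\Big(2K\sum_{k:\,n_k>0}n_k\ell(n_k)\Big)^{1/2}.$$
By Step I, the first term has CVaR at most $\inf_\varepsilon\{T\varepsilon+5K/(2\varepsilon)\}=\sqrt{10KT}$.

The $E_k$ are independent and $\mathbb Ee^{E_k/2}\le2$, so their sum has CVaR at most $2K\log2+2y$. For the best $\lambda$, the second term therefore contributes at most $2\sqrt{T(K\log2+y)}$.

Since $n\ell(n)\le n(y+1)+T/(e^2K)$, the third term is at most $\sqrt{2KT(y+1+e^{-2})}$. Adding the three bounds gives (9). ∎

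The next theorem is the upper half of our main result. It holds simultaneously at all levels $\beta\ge\alpha$.

**Theorem 2** *Fix a 1-subgaussian instance. Let $T/(K\alpha)\le H\le T/\alpha$ and $L^3\le T$. For every $\beta\in[\alpha,1]$, Algorithm 1 satisfies*
$$\mathrm{CVaR}_{1-\beta}(\overline R_T)\le\mathrm{CVaR}_{1-\beta}(W_L)+C\log L.$$

**Proof** Let $\chi_k(D)=\min\{n\ge1:S_k(n)+\sqrt{2nL}<nD\}$.

*Step I: removing the underestimation.* By (10), $N_k\le\chi_k(\Delta_k-u)$ whenever $U\le u<\Delta_k$. Hence
$$\overline R_T\le\sum_k\Delta_k\chi_k(\Delta_k-1/L)+\mathbb I\{U>1/L\}\sum_k\Delta_k\chi_k(\Delta_k/2)+T\Delta_{\max}\mathbb I\{U>\Delta_{\min}/2\}.$$
The variable $U$ is independent of the $\chi_k$, and $\mathbb E\chi_k(\Delta_k/2)=O(L)$ by the Chernoff bound. By (11), the last two terms have expectation $O(\alpha L^3/T+\alpha)=O(\alpha)$. They therefore contribute $O(1)$ to the CVaR.

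*Step II: comparing a subgaussian sum with a normal variable.* Fix a suboptimal arm and drop its index. Let $\sigma^2\le1$ be its variance, and suppose for now that $\sigma>0$. We show that, for all large $n$ and all $z\ge0$,
$$\mathbb P\{S(n)\ge z\sqrt n\}\le\overline\Phi\big(z-C\log n/\sqrt n\big). \tag{12}$$
Put $q(t)=e^{t^2/2}\overline\Phi(t)=\mathbb E[e^{-tZ}\mathbb I\{Z\ge0\}]$. On $[0,\infty)$, $q$ decreases, $tq(t)$ increases, and $q(t)\ge c/(1+t)$.

For $z\le c\sqrt n$ with $c$ small, we use the tilting of Cramér (1938). Let $\psi$ be the cumulant generating function of a centered reward, and solve $\psi'(\lambda)=z/\sqrt n$. Then
$$\mathbb P\{S(n)\ge z\sqrt n\}=e^{-n(\lambda\psi'(\lambda)-\psi(\lambda))}\,\mathbb E_\lambda\big[e^{-t\tilde S}\,\mathbb I\{\tilde S\ge0\}\big].$$
Here $\tilde S$ is the standardized sum under the tilted law, and
$$t=\lambda\sqrt{n\psi''(\lambda)}=(z/\sigma)\big(1+O(z/\sqrt n)\big)\ge z(1-Cz/\sqrt n).$$
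The first factor is at most $e^{-z^2/2}$ because $\psi(u)\le u^2/2$. The integrand in the second factor has total variation at most 2. Applying (5) to the tilted law bounds that factor by
$$q(t)+C/\sqrt n\le q(z)\big(1+C(1+z)/\sqrt n\big).$$

For $z>c\sqrt n$, the Chernoff bound gives $\mathbb P\{S(n)\ge z\sqrt n\}\le C(1+z)\overline\Phi(z)$. In both ranges, the probability is thus at most $\overline\Phi(z)\exp(C(1+z)\log n/\sqrt n)$.

Finally, $\varphi(x)/\overline\Phi(x)\ge c(1+x^+)$ for $x\ge-1$. Hence $\overline\Phi(z-\eta)\ge\overline\Phi(z)e^{c\eta(1+z)}$ for $0\le\eta\le1$, and (12) follows.

*Step III: bounding the overestimation.* Let $D=\Delta-1/L$ and $\chi=\chi(D)$. We claim that, for some $L'$ with $L\le L'\le L+C\log L$,
$$\chi\preceq V+C,\qquad V=\big((\sqrt{2L'}+Z)^+\big)^2/D^2. \tag{13}$$
Put $x_0=2L/D^2$. If $\sigma=0$, then $\chi\le x_0+1\le\mathbb EV+1$, and (13) follows from Jensen's inequality.

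Otherwise, for $x>0$ let $n=\lfloor x\rfloor+1$ and $z(x)=D\sqrt x-\sqrt{2L}$. Then
$$\mathbb P\{\chi-1>x\}\le\mathbb P\{S(n)\ge z(x)\sqrt n\}.$$
For $x\ge x_0$, (12) bounds this by $\mathbb P\{V>x\}$, provided that $\sqrt{2L'}=\sqrt{2L}+C\log L/\sqrt L$ with $C$ large. Therefore
$$\mathbb E(\chi-1-t)^+\le\mathbb E(V-t)^+\qquad(t\ge x_0). \tag{14}$$

For arbitrary $x>0$, (5) bounds the same probability by
$$\overline\Phi(z(x)/\sigma)+Cx^{-1/2}(1+|z(x)|^3)^{-1}.$$
The integral of the second term over $x>0$ is at most a constant $C_1$. The first term is the tail of $((\sqrt{2L}+\sigma Z)^+)^2/D^2$, and this variable is $\preceq V$ by convexity, since $\sigma\le1$. Thus (14) holds for every real $t$ once $C_1$ is added to its right side.

Since $\mathbb P\{V>x\}\ge1/2$ for $x<x_0$, we have $\mathbb E(V-t)^++C_1\le\mathbb E(V+2C_1-t)^+$ for $t<x_0$. Together with (14), this proves (13).

*Step IV: summing.* Take the largest $L'$ over the arms. By independence,
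$$\sum_k\Delta_k\chi_k(\Delta_k-1/L)\preceq(1+C/L)W_{L'}+C.$$
Lemma 1(c) and Step I give the theorem. ∎

### 3.2. Lower Bound

A lower bound on CVaR must apply inside an event of probability $\alpha$, on which all suboptimal arms look better than they are. There a policy has an option that does not matter in expectation. It can oversample one arm, discover that the early rewards of that arm were atypical, and then test the other arms less thoroughly. The quantity
$$\kappa(\theta)=\max_j\frac1{\Delta_j}\sum_{k\ne j}\Delta_kw_k^2,\qquad\text{evaluated at }\delta(\theta),$$
bounds the ratio of what this option saves to what it costs. It is continuous and nondecreasing.

**Theorem 3** *Fix a Gaussian instance, $p\ge1$, and $\theta\in(0,1]$ with $\kappa(\theta)<1$. Suppose that $y\le\theta L$ and $L^{p+3}\le T$. Every policy that is $p$-regular at $(T,\alpha)$ satisfies, for every $\beta\in[\alpha,1]$,*
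$$\mathrm{CVaR}_{1-\beta}(\overline R_T)\ge\mathrm{CVaR}_{1-\beta}(W_L)-C\log L.$$

The proof uses a change of measure that ends at stopping times. Translate the rewards so that $\mu_*=0$, and let $G_k(n)$ be minus the sum of the first $n$ rewards of arm $k$. Given $\delta\in[0,\Delta_{\min})$ and $M>2$, define
$$\Lambda_k(n)=D_kG_k(n)-nD_k^2/2,\qquad\tau_k=\min\{n:\Lambda_k(n)\ge M\},\qquad Y=\sum_k\Delta_k\tau_k.$$
Let $\mathbb P$ be the law of the instance. Under $\mathbb Q$, each suboptimal arm $k$ draws its rewards from $N(-D_k,1)$ up to and including entry $\tau_k$, and from $N(-\Delta_k,1)$ afterwards. Optimal arms are unchanged. The $\tau_k$ are almost surely finite under both laws.

**Lemma 2** *(a) For all $r$, $\mathbb P\{Y>r\}\ge\mathbb P\{W_{M-2}>r\}$.*

*(b) For all $r$ and every event $B$,*
$$\mathbb P(\{Y>r\}\cap B)\le C\exp\Big(M\sum_kw_k-\delta r/2\Big)\,\mathbb Q(B)^{1/2}.$$
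*The constant does not depend on $M$ and is uniform for $\delta$ in a compact subset of $[0,\Delta_{\min})$.*

**Proof** (a) Under $\mathbb P$, embed $\Lambda_k/D_k$ in a Brownian motion with drift $v=\Delta_k-D_k/2$. Its hitting time $t$ of $a=M/D_k$ is at most $\tau_k$, and has density $at^{-3/2}\varphi((vt-a)/\sqrt t)$. Hence $\zeta=(vt-a)/\sqrt t$ has density
$$\varphi(z)\Big(1-\frac z{\sqrt{z^2+4va}}\Big).$$
The logarithmic derivative of the second factor is at least $-1/\sqrt{va}\ge-\sqrt{2/M}$. So the likelihood ratio of $\zeta$ to $Z-\sqrt{2/M}$ is nondecreasing, and $\zeta$ is stochastically larger.

By the AM–GM inequality, $\Delta_k\sqrt t\ge\sqrt{2M}+\zeta$. Also $\sqrt{2M}-\sqrt{2/M}\ge\sqrt{2(M-2)}$. Independence of the arms gives (a).

(b) Multiplying the normal densities gives
$$\log\frac{d\mathbb P}{d\mathbb Q}=\sum_kw_k\Lambda_k(\tau_k)-\delta Y/2.$$
The normal law has increasing hazard rate. Under $\mathbb Q$, each overshoot $\Lambda_k(\tau_k)-M$ is therefore dominated by an $N(D_k^2/2,D_k^2)$ variable conditioned to be positive. The overshoots are independent and have bounded exponential moments, so Cauchy–Schwarz gives (b). ∎

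**Proof of Theorem 3** Choose $\theta'>\theta$ and $\eta\in(0,1)$ with $(1+\eta)\kappa(\theta')\le1-\eta$. Set $M=L-(p+6)\log L$. All estimates below are uniform over $\delta\in[0,\delta(\theta')]$.

*Step I: bounding the evidence required.* Let $\mathbb P_k$ be the i.i.d. Gaussian instance in which arm $k$ has mean $1/L$, every other suboptimal arm $j$ has mean $-D_j$, and the originally optimal arms have mean 0. There, $N_k\le T/2$ forces regret at least $T/(2L)$. Regularity bounds the CVaR by $CL^{p+1}<T/(2L)$, so (6) gives
$$\mathbb P_k\{N_k\le T/2\}\le CL^{p+2}\alpha/T=CL^{p+2}e^{-L}.$$
Let $J_k$ be the log-likelihood ratio of $\mathbb Q$ to $\mathbb P_k$ on the observed history. As in Lai and Robbins (1985),
$$\mathbb Q\{N_k\le T/2,\ J_k\le M\}\le e^M\,\mathbb P_k\{N_k\le T/2\}\le CL^{-4}. \tag{15}$$

*Step II: bounding the evidence collected.* Define the deficits $f_k=(\tau_k-N_k)^+$ and the surpluses $u_k=(N_k-\tau_k)^+$. When $f_k>0$,
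$$J_k=\Lambda_k(N_k)+\frac{G_k(N_k)}L+\frac{N_k}{2L^2}+\sum_{j\ne k}\Xi_j(u_j). \tag{16}$$
Here $\Xi_j(m)$ is the log-likelihood ratio of mean $-\Delta_j$ to mean $-D_j$ on the $m$ entries of arm $j$ that follow $\tau_j$.

Under $\mathbb Q$, $\Xi_j$ is a random walk with steps $N(\delta^2/2,\delta^2)$. Up to $\tau_k$, $\Lambda_k$ is a random walk with steps $N(D_k^2/2,D_k^2)$. Hence, outside an event of $\mathbb Q$-probability $CL^{-4}$, every suboptimal arm satisfies
$$\begin{aligned}
&\tau_k\le CL,\\
&\Xi_k(m)\le(1+\eta)\delta^2m/2+C\log L&&(m\ge0),\\
&\Lambda_k(n')-\Lambda_k(n)\ge(1-\eta)D_k^2(n'-n)/2-C\log L&&(0\le n\le n'\le\tau_k).
\end{aligned}$$
The first line is a Chernoff bound. The second is (4) with $|\lambda|=\eta\delta$. The third is (4) with $|\lambda|=\eta D_k$, followed by a union bound over $n\le CL$.

Suppose these inequalities hold and $f_k>0$. Then $N_k\le CL\le T/2$ and $\Lambda_k(N_k)<M$, so the two middle terms of (16) are at most $C$. Apply the third line with $n=N_k$ and $n'=\tau_k-1$, where $\Lambda_k(n')<M$. This gives
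$$J_k\le M-(1-\eta)D_k^2f_k/2+(1+\eta)\frac{\delta^2}2\sum_{j\ne k}u_j+C\log L.$$

*Step III: summing.* Combine the last display with (15). With $\mathbb Q$-probability at least $1-CL^{-4}$, every suboptimal arm satisfies
$$f_k\le\frac{1+\eta}{1-\eta}\,w_k^2\sum_{j\ne k}u_j+C\log L.$$
On this event, for a constant $C_2$,
$$Y-\overline R_T=\sum_k\Delta_k(f_k-u_k)\le\Big(\frac{1+\eta}{1-\eta}\kappa(\theta')-1\Big)\sum_j\Delta_ju_j+C_2\log L\le C_2\log L.$$
Thus $B=\{\overline R_T<Y-C_2\log L\}$ has $\mathbb Q(B)\le CL^{-4}$.

*Step IV: returning to the true law.* Let $M'=M-2$ and $\bar r=M'\Gamma(\theta')$. Fix $r\le\bar r$. Choose $\vartheta\in[0,\theta']$ with $r=M'\Gamma(\vartheta)$, or $\vartheta=0$ if $r<M'\Gamma(0)$, and take $\delta=\delta(\vartheta)$.

By Lemma 1(a), $\delta r/2=M'(\sum_kw_k+\vartheta)$; both sides vanish when $\vartheta=0$. Lemmas 2(b) and 1(b) give
$$\mathbb P(\{Y>r\}\cap B)\le CL^{-2}e^{-\vartheta M'},\qquad\mathbb P\{W_{M'}>r\}\ge cL^{-1/2}e^{-\vartheta M'}.$$
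By Lemma 2(a), it follows that
$$\mathbb P\{\overline R_T+C_2\log L>r\}\ge(1-1/L)\,\mathbb P\{W_{M'}>r\}\qquad(r\le\bar r).$$
Since $\bar r=O(L)$, formula (6) yields
$$\mathrm{CVaR}_{1-\beta}(\overline R_T)\ge\mathrm{CVaR}_{1-\beta}(\min\{W_{M'},\bar r\})-C\log L.$$
Finally, (7) and $\theta'>\theta$ give
$$\mathbb E(W_{M'}-\bar r)^+\le\mathbb E(\|\mathbf Z\|^2-2\theta'M')^+/\delta(\theta')\le Ce^{-\theta L}\le C\beta.$$
Removing the truncation therefore costs $O(1)$. Replacing $M'$ by $L$ costs $O(\log L)$, by Lemma 1(c). ∎

**Corollary 1** *Fix a Gaussian instance and $p\ge2$. As $T\to\infty$, uniformly over $T^{-2/\sqrt K}\le\alpha\le1$,*
$$\inf_{p\text{-regular policies}}\mathrm{CVaR}_{1-\alpha}(\overline R_T)=\mathrm{CVaR}_{1-\alpha}(W_L)+O(\log\log T),$$
*and Algorithm 1 attains the right side. In particular, (2) and (3) hold. If $K\le3$ or all positive gaps are equal, the displayed identity holds with error $O(\log L)$ for every $\alpha$ with $L^{p+3}\le T$.*

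**Proof** Let $0<\theta\le1$, fix $j$, and put $s^2=\theta-w_j^2$. Since $\Delta_k=\delta(1+w_k)/w_k$,
$$\frac1{\Delta_j}\sum_{k\ne j}\Delta_kw_k^2=\frac{w_j}{1+w_j}\sum_{k\ne j}(w_k+w_k^2)\le w_js\big(\sqrt{K-2}+s\big)<\frac\theta2\big(\sqrt{K-2}+1\big).$$
Thus $\kappa(\theta)<1$ for $\theta=2/(2+\sqrt K)$, and $y\le\theta L$ in the stated range. If $K\le3$, the same inequality gives $\kappa(1)<1$. For equal gaps, $\kappa(1)<1$ follows from the definition. Theorems 1–3 now give the identity.

Formula (3) follows from Lemma 1(c). For (2), note that $W_L$ differs from $\sum_k(2L+2\sqrt{2L}Z_k)/\Delta_k$ by at most $\|\mathbf Z\|^2/\Delta_{\min}$, and that $\mathrm{CVaR}_{1-\alpha}(Z)=\varphi(z_\alpha)/\alpha$. ∎

### 3.3. Very Small Risk Levels

Now let $\alpha=T^{-b}$ for a fixed $b>0$, so that $y=\theta L$ with $\theta=b/(1+b)$. By Theorem 2, Algorithm 1 has CVaR-regret at most $(\Gamma(\theta)+o(1))L$ on every instance. We show that this guarantee cannot be improved on one instance without a loss on another. We also show that the range of $\alpha$ in Corollary 1 has the right order.

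**Theorem 4** *Let $\alpha=T^{-b}$ and $\theta=b/(1+b)$. All limits are as $T\to\infty$.*

*(a) If a sequence of policies satisfies $\limsup\mathrm{CVaR}_{1-\alpha}(\overline R_T)/L\le\Gamma(\theta)$ on every Gaussian instance, then this ratio converges to $\Gamma(\theta)$ on every Gaussian instance.*

*(b) If $\theta\ge200/\sqrt K$, there are a Gaussian instance and a sequence of policies, 3-regular for large $T$, with $\limsup\mathrm{CVaR}_{1-\alpha}(\overline R_T)/L<\Gamma(\theta)$ on that instance.*

Under the condition of (b), no sequence of policies is first-order optimal among 3-regular policies on all Gaussian instances. It would have to match both Algorithm 1 and the policies in (b), which (a) forbids.

**Proof of (a)** Fix a Gaussian instance with positive gaps $D_k$. The vectors $(N_k/L)_k$ are tight because $\mathbb E\overline R_T=O(L)$. Let $x$ lie in the support of a subsequential limit law.

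*Step I: bounding $x$ from below.* If the mean of arm $k$ is raised to $\mu_*+\varepsilon$, the hypothesis and (6) show that $N_k\le T/2$ has probability $O(Le^{-L})$. On $\{N_k\le aL\}$, the log-likelihood ratio of the original instance to this one is at most $aL(D_k+\varepsilon)^2/2+o(L)$, with probability tending to one. So $\mathbb P\{N_k\le aL\}\to0$ whenever $a(D_k+\varepsilon)^2<2$. Hence $x_k\ge2/D_k^2$.

*Step II: bounding $x$ from above.* Lower all suboptimal means by $\delta>0$, where $\delta^2\sum_kx_k<2\theta$. Under the original law, the log-likelihood ratio of the new instance to the original is $-\delta^2\sum_kN_k/2+o(L)$ in probability. Along the subsequence, $(N_k/L)_k$ therefore lies in any fixed small neighborhood of $x$ with probability eventually exceeding $e^{-\theta L}=\alpha$ on the new instance. So, on that instance and along the subsequence,
$$\liminf\mathrm{CVaR}_{1-\alpha}(\overline R_T)/L\ge\sum_kx_k(D_k+\delta). \tag{17}$$
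By the hypothesis and Lemma 1(a), the left side is at most $\sum_k2/D_k+2\theta/\delta$. Letting $\delta^2\uparrow2\theta/\sum_kx_k$ gives $\sum_kx_kD_k\le\sum_k2/D_k$. With Step I, this shows that $N_k/L\to2/D_k^2$ in probability, along the full sequence.

*Step III: concluding.* Given gaps $\Delta_k$ and $0<\vartheta<\theta$, apply (17) with $\delta=\delta(\vartheta)$, $D_k=\Delta_k-\delta$ and $x_k=2/D_k^2$. Its right side is $\Gamma(\vartheta)$. Let $\vartheta\uparrow\theta$. ∎

**Proof of (b)**

*Step I: the instance and the policy.* Let $\mu_1=0$ and $\Delta_k=1+1/w_k$ for $k\ge2$, where
$$w_2^2=\theta/2,\qquad w_k^2=\frac{\theta}{2(K-2)}\quad(k\ge3).$$
Then $\delta(\theta)=1$, $D_k=1/w_k$, and $\Gamma:=\Gamma(\theta)=2\sum_kw_k+2\theta$. The condition on $\theta$ gives $\Gamma\ge\sqrt{2\theta(K-2)}\ge100\Delta_2$.

Put $\rho=\theta/50$ and $m_k=\lfloor2(1-\rho)L/D_k^2\rfloor$. We choose a small $\eta>0$ first and a small $\xi>0$ afterwards. Define $\tau_k$, $Y$ and $\mathbb Q$ with $\delta=1$ and $M=(1+\xi)L$. The policy is as follows.

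1. Pull arm 1 $\lceil L^2\rceil$ times, and pull each arm $k\ge2$ exactly $\min\{\tau_k,m_k\}$ times. Let $A$ be the event that $\tau_k>m_k$ and $|\hat\mu_{k,m_k}+D_k|\le\eta$ for all $k\ge2$.
2. On $A$, pull arm 2 another $m_2$ times. If this second block has average at most $-D_2-1/2$, and arm 1 has average at least $-\eta$, commit to arm 1.
3. If there is no commitment, simulate Algorithm 1 with $H=T/\alpha$ from its first round, using stored rewards before making new pulls.

*Step II: regularity.* Consider any Gaussian instance on which some arm $k$ is better than arm 1.

Suppose $k\ge3$. Commitment requires the average of arm 1 to exceed that of arm $k$ by at least $D_k-2\eta$. This has probability at most $e^{-(1-\rho-C\eta-o(1))L}$. Commitment also requires the first block average of arm 2 to exceed the second by at least $1/3$. This independent event has probability at most $e^{-m_2/36}$. Since $(1-\rho)(1+\theta/36)>1$, the product is at most $e^{-L}$ for small $\eta$ and large $T$.

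For $k=2$, the first comparison, applied to all $2m_2$ rewards, has twice the exponent and gives the same conclusion. These estimates are uniform over instances.

A wrong commitment therefore contributes at most $T\Delta_1e^{-L}/\alpha=\Delta_1$ to the CVaR. The remaining regret is at most that of Algorithm 1 plus $\lceil L^2\rceil\sum_k\Delta_k$. By Theorem 1, the policy is 3-regular for large $T$.

*Step III: bounding the regret on the chosen instance.* Upon commitment, the regret is at most
$$(1-\rho)\Gamma L+\theta\Delta_2L\le(1-\rho/2)\Gamma L.$$
This is below $r=(\Gamma-\xi)L$ for small $\xi$.

Choose a constant $u>0$ with $0<D_k/(D_k-2u)<1+\xi$ for all $k$. If $U\le u$, then (10) gives $\Lambda_k(n)\le LD_k/(D_k-2u)<M$ for every $n$ below the number of pulls requested by Algorithm 1. It thus requests at most $\tau_k$ pulls of arm $k$, and $\overline R_T\le Y+m_2\Delta_2\mathbb I_A$. So, when $U\le u$, the regret exceeds $r$ only on
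$$F=(A^c\cap\{Y>r\})\cup(A\cap\{\text{no commitment}\}).$$

Under $\mathbb Q$, the drift of $\Lambda_k$ over $m_k$ steps is at most $(1-\rho)L$. By (4), $\mathbb Q(A^c)\le e^{-cL}$ with $c$ independent of $\xi$. Lemma 2(b) bounds the probability of the first part of $F$ by
$$C\exp\Big(-\Big(\theta+c/2-\xi\sum_kw_k-\xi/2\Big)L\Big).$$
By Chernoff bounds, the second part has probability at most
$$e^{-(1-\eta)^2\sum_km_k/2}\big(e^{-m_2/8}+e^{-\eta^2L^2/2}\big)\le Ce^{-(1-\rho)((1-\eta)^2+1/8)\theta L}.$$
For small $\eta$ and $\xi$, it follows that $\mathbb P(F)\le\alpha e^{-c'L}$ for some $c'>0$.

Each $\tau_k$ has an exponential tail beyond $CL$, so all moments of $Y/L$ are bounded. Hölder's inequality and (11) give
$$\mathbb E(\overline R_T-r)^+\le\mathbb E[(Y+CL)\mathbb I_F]+T\Delta_{\max}\mathbb P\{U>u\}=O(\alpha).$$
Hence $\mathrm{CVaR}_{1-\alpha}(\overline R_T)\le(\Gamma-\xi)L+O(1)$. ∎

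## 4. Numerical Evaluation

The table evaluates the formulas at $T=10^5$; it does not report simulations. The first three rows give the coefficient of $1/\Delta$ for two arms. The last two give the coefficient of $\sqrt{KT}$ for $K=10$. The benchmark row omits the $O(\log L)$ error, so it is not a finite-time guarantee.

| Quantity | $\alpha=0.05$ | $\alpha=10^{-4}$ |
|---|---|---|
| Tan and Weng, Theorem 1 | 556 | 1202 |
| Bound (8), with $H=T/\alpha$ | 129 | 199 |
| Benchmark $\mathrm{CVaR}_{1-\alpha}(W_L)$ | 56 | 108 |
| Tan and Weng, Theorem 2 | 99 | 1572 |
| Bound (9) | 10.5 | 13.2 |

## 5. Conclusion

For $\alpha\ge T^{-2/\sqrt K}$, the optimal CVaR-regret of a Gaussian bandit is the CVaR of a weighted noncentral chi-square variable, up to $O(\log\log T)$. MOSS with horizon $T/\alpha$ attains this value, and its guarantee extends to all subgaussian instances. At a fixed level, risk aversion costs a term of order $\sqrt{\log T}$ with an explicit constant. At polynomially small levels, it changes the leading constant.

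Once $\log(1/\alpha)/\log(T/\alpha)$ exceeds a constant multiple of $1/\sqrt K$, different instances call for different policies. We have located this transition only up to a constant factor, and we do not know whether $\kappa(\theta)=1$ marks it exactly.
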